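# MINIMAX OPTIMALITY OF THE GENERALIZED VARIANCE PORTMANTEAU TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the worst-case power of the log-determinant portmanteau test of Mahdi and McLeod (2012) can be improved, for Gaussian vector autoregressions of fixed dimension and order. Under the alternative, further lags would lower the log generalized variance of the prediction error by at least $h$, and the information between past and future left unexplained by the model is at most $L/2$. For series of length $n$, with $L=o(\log n)$ and $L/h$ at least a power of $n$, a sharp asymptotic bound on the worst-case power of all tests is derived. The Monte-Carlo determinant test with $m\sim 3L/h$ lags attains it. In testing for randomness with $L$ fixed, no weighted sum of squared autocorrelations with nonrandom weights and at most $n^{1-\gamma}$ lags, $\gamma>0$, attains it. The efficiency of such tests is $O(L^{-1/4})$, and that of Hosking's test never exceeds $1/\sqrt3$.

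## 1 Introduction

Let $Z_t$ be a $k$-dimensional stationary Gaussian series with mean zero. Let $\Sigma_\ell$, assumed nonsingular, be the error covariance matrix of its best linear predictor from $\ell$ past values. The error of the predictor of order $p$ is
$$a_t=\Phi(B)Z_t,\qquad \Phi(B)=I-\Phi_1B-\cdots-\Phi_pB^p,$$
where $B$ is the backshift operator. With $d_\ell=\log\det\Sigma_{\ell-1}-\log\det\Sigma_\ell\ge0$, the hypothesis that a VAR($p$) model is adequate is
$$\mathcal H_0:\ d_\ell=0,\quad \ell>p .$$

The model is fitted to $Z_{1-p},\ldots,Z_n$ by least squares, giving residuals $\hat a_1,\ldots,\hat a_n$. When $p=0$ the residuals are the data. Both $k$ and $p$ are fixed. Put
$$\hat\Gamma_\ell=n^{-1}\sum_{t=\ell+1}^n\hat a_t\hat a_{t-\ell}',\qquad \hat R_\ell=\hat\Gamma_0^{-1/2}\hat\Gamma_\ell\hat\Gamma_0^{-1/2},\qquad \hat R_{-\ell}=\hat R_\ell'.$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

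Earlier work is reviewed in the two subsections below. Section 2 defines a class of alternatives by prediction gain and past–future information. Under the growth conditions in eqn. (3), Theorem 2 bounds the worst-case power of every test over this class, and Theorem 3 shows that the determinant test attains the bound. Section 3 constructs, for $p=0$, alternatives on which the quadratic portmanteau tests fall short.

### 1.1 Multivariate portmanteau tests

Most portmanteau statistics have the form
$$W=n\sum_{\ell=1}^M w_\ell\|\hat R_\ell\|^2. \tag{1}$$
The weights $1$ and $n/(n-\ell)$ give the statistics $Q_M$ and $\tilde Q_M$ of Hosking (1980). Kernel weights were used by Hong (1996) and Duchesne and Roy (2004), and triangular weights by Fisher and Gallagher (2012).

Extending Peña and Rodríguez (2002, 2006), Mahdi and McLeod (2012) introduced
$$\mathfrak D_m=-n\log\det\big(\hat R_{j-i}\big)_{i,j=0}^m ,$$
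and calibrated it by the Monte-Carlo method of Lin and McLeod (2006). For fixed $m$ they showed that, under the null hypothesis, $\mathfrak D_m$ is asymptotically equivalent to $W$ with $w_\ell=m+1-\ell$. Their evidence for a gain in power over $\tilde Q_m$ came from simulation. This leaves open whether a further gain is possible, and whether the determinant contributes anything beyond its triangular weights.

### 1.2 Minimax tests for serial correlation

Ermakov (1990) found exactly minimax tests for ellipsoids in the Gaussian white noise model; see also Ingster and Suslina (2003). The closest time series results are those of Ermakov (1994), for a univariate spectral density, and Butucea and Zgheib (2016), for repeated univariate series.

The latter authors take autocorrelations $r_\ell$ with $\sum r_\ell^2\ge h$ and $\sum\ell^{2\beta}r_\ell^2\le L$. They use a quadratic statistic with weights $\{1-(\ell/m)^{2\beta}\}_+$ and prove lower bounds for $\beta>1$. Guay, Guerre and Lazarová (2013) obtain optimal adaptive rates with a data-driven number of lags.

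Our triangular least favourable profile is the case $\beta=1/2$ of Ermakov's extremal problem, and the random-sign prior is standard in this literature. The difference is that our alternatives are defined through the $d_\ell$. For fixed $L$, their spectral densities can be far from constant on a narrow band even at the detection boundary. The determinant is then no longer equivalent to a quadratic statistic, and only the determinant is optimal.

## 2 Optimality of the Generalized Variance Test

Define
$$H=\sum_{\ell>p}d_\ell,\qquad J=\sum_{\ell>p}(\ell-p)d_\ell .$$
Thus $H=\log(\det\Sigma_p/\det\Sigma_\infty)$ is the loss in one-step prediction from using order $p$. By the chain rule, $J/2$ is the mutual information between $\{Z_t:t\le0\}$ and $\{Z_t:t>p\}$ given $Z_1,\ldots,Z_p$. Finite past–future information is a classical regularity condition (Ibragimov and Rozanov, 1978), and Li and Xie (1996) used this information for order selection.

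Fix $K>0$ and consider the Gaussian processes
$$\mathcal A(h,L)=\Big\{Z:\ \sum_{\ell\le p}d_\ell\le K,\ \ H\ge h,\ \ J\le L\Big\}. \tag{2}$$
The first constraint keeps $\Phi$ away from unit roots. The null models form $\mathcal A(0,0)$. No bound on the spectral density is assumed.

Throughout, $h$, $L$ and $m$ may depend on $n$, and
$$\frac{\sqrt2\,n\,h^{3/2}}{3k\sqrt L}\to\mu\in(0,\infty),\qquad L=o(\log n),\qquad m\sim\frac{3L}{h}\ge n^{\gamma}. \tag{3}$$
Here and below $\gamma>0$ is a constant that may be taken as small as needed. For fixed $L$, eqn. (3) gives $h\asymp n^{-2/3}$ and $m\asymp n^{2/3}$. In general,
$$\sigma:=\frac kn\sqrt{\frac{2m^3}{3}}\sim\frac{2L}{\mu},\qquad h\asymp\frac{\sqrt m}{n},\qquad m\le n^{2/3+o(1)}. \tag{4}$$
Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$, $0<\alpha<1$, and put $\Pi(\nu)=P\{N(\nu,1)>z_\alpha\}$. We shall show that the best limiting worst-case power over $\mathcal A(h,L)$ is $\Pi(\mu)$.

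We write $X\prec x$ if $(\mathbb E|X|^r)^{1/r}=O(n^\epsilon x)$ for all fixed $r\ge1$ and $\epsilon>0$, uniformly over the processes and lags considered. This relation is preserved by sums, products and maxima of polynomially many terms. For a polynomial of bounded degree in Gaussian variables it suffices to check $r=2$, by hypercontractivity (Janson, 1997, Chapter 5). A uniform bound at each frequency for a trigonometric polynomial of degree $O(n)$ passes to its supremum, by Bernstein's inequality and a grid of $O(n)$ points.

Call a process *reduced* if $\Sigma_p=I$ and $d_\ell=0$ for $\ell\ge n+p$. The statistics are invariant under nonsingular linear maps of $Z_t$, so the first condition is harmless. The second is obtained by replacing $Z$ with its Yule–Walker autoregression of order $n+p-1$. This preserves the law of the sample, does not increase $J$, and lowers $H$ by at most $L/n=o(h)$.

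Let $\Gamma_\ell=\mathbb E a_ta_{t-\ell}'$, and put
$$f(\omega)=\sum_\ell\Gamma_\ell e^{i\ell\omega},\qquad s_\ell=\|\Gamma_\ell\|^2,\qquad S=\sum_{\ell\ge1}s_\ell,\qquad T=(\Gamma_{j-i})_{i,j=0}^m .$$
Integrals over frequency are with respect to $d\omega/2\pi$. We also use $\phi(x)=x-\log(1+x)$.

**Lemma 1.** *Uniformly over reduced processes in $\mathcal A(0,L)$, the matrices $\Phi(z)^{\pm1}$ are bounded on $|z|\le1$, $\sup_\omega\|f^{\pm1}\|\prec1$, $S\prec H$, and*
$$-\log\det T\ge\{1-o(1)\}\,mH-L. \tag{5}$$

*Proof.* Let $A_\ell(z)$ and $\tilde A_\ell(z)$ be the normalized forward and backward prediction error filters of $Z$, and $P_\ell$ its partial autocorrelation matrices. The normalized Levinson recursion (Morf, Vieira and Kailath, 1978) states that
$$A_\ell=(I-P_\ell P_\ell')^{-1/2}(A_{\ell-1}-zP_\ell\tilde A_{\ell-1}),\qquad \det(I-P_\ell P_\ell')=e^{-d_\ell}.$$
On $|z|=1$, $A_\ell^*A_\ell=\tilde A_\ell^*\tilde A_\ell$ is the inverse spectral density of the autoregression of order $\ell$. Since $1-\|P_\ell\|_{\rm op}^2\ge e^{-d_\ell}$, for $|z|=1$ and $x\ne0$,
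$$\big|\log\|A_\ell x\|-\log\|A_{\ell-1}x\|\big|\le d_\ell+\sqrt{d_\ell}.$$

We have $I\le\Sigma_0\le e^KI$, and $A_p$ is $\Phi$ up to an orthogonal factor. So $\Phi^{\pm1}$ are bounded on the circle, and on the disc by stability and the maximum principle. By Cauchy–Schwarz,
$$\sum_{p<\ell<n+p}(d_\ell+\sqrt{d_\ell})\le L+\sqrt{L(1+\log n)}=o(\log n).$$
Hence the spectral densities of $Z$ and $a$, and their inverses, are $\prec1$.

The Kolmogorov–Szegő formula and $\int f=I$ give $H=\int\operatorname{tr}\phi(f-I)$. Since $\phi(x-1)\ge(x-1)^2/\{2\max(x,1)\}$, it follows that $2S=\int\|f-I\|^2\prec H$.

Let $U=(Z_{1-p},\ldots,Z_0)$, and let $T_c$ be the conditional covariance matrix of $(a_{m+1},\ldots,a_1)$ given $U$. Given $U$, this vector is a unit triangular affine transform of $(Z_{m+1},\ldots,Z_1)$, and the inverse matrix has operator norm at most $\sup\|\Phi^{-1}\|$. Therefore $\|T_c^{-1}\|_{\rm op}\prec1$ and
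$$-\log\det T_c=-\sum_{j=p}^{p+m}\log\det\Sigma_j=\sum_{i\ge1}(m+1-i)_+\,d_{p+i}\ge(m+1)H-J .$$

For $j\ge1$, $\operatorname{Cov}(a_t,Z_{t-j})$ is the $j$th Fourier coefficient of $(f-I)(\Phi^{-1})^*$, because $(\Phi^{-1})^*$ has no positive frequencies. The squared norms of these covariances thus sum to $O(S)$, and $\operatorname{tr}(T-T_c)\prec S$. Finally,
$$\log\det T-\log\det T_c\le\operatorname{tr}\{T_c^{-1}(T-T_c)\}\prec H,$$
which is $o(mH)$ by eqn. (3). ∎

### 2.1 Asymptotic distribution

In Lemmas 2 and 3, $a_t$ is any stationary Gaussian series with mean zero, $\Gamma_0=I$ and $\sup\|f\|\prec1$. Write the stacked vector $(a_1,\ldots,a_n)$ as $V^{1/2}\xi$, where $V$ is its covariance matrix and $\xi$ is standard normal.

Let $C_\ell$ be the sample autocovariances of $a$, with divisor $n$. Put $Y_\ell=C_\ell-\mathbb EC_\ell$, and let $y$ list the entries of $Y_0,\ldots,Y_{n-1}$. A superscript $0$ denotes the same quantity computed from $\xi$.

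**Lemma 2.**

(a) *$\|\operatorname{Var}y\|_{\rm op}\prec1/n$ and $\|Y_\ell-Y_\ell^0\|\prec\sqrt{S/n}$.*

(b) *If $x$ is a vector of centred quadratic forms in $\xi$, then $\operatorname{Var}(x'y)\prec\mathbb E\|x\|^2/n$. The same holds for $y^0$.*

(c) *For nonrandom weights and $1\le M<n$,*
$$\sum_{\ell=0}^Mw_\ell\big(\|Y_\ell\|^2-\|Y_\ell^0\|^2\big)\prec n^{-1}\|w\|\big(\sqrt M\,S+\sqrt S\big).$$

*Proof.* (a) Each $y_i$ is a centred quadratic form with matrix $V^{1/2}B_iV^{1/2}$, where $B_i$ is a symmetrized shift matrix divided by $n$. We have
$$\|B_i\|_{\rm op}\le1/n,\qquad \Big\|\sum u_iB_i\Big\|^2\le\|u\|^2/n,\qquad \|V\|_{\rm op}\prec1.$$
This gives the first claim. The second follows from
$$\|V^{1/2}B_iV^{1/2}-B_i\|\prec n^{-1}\|V^{1/2}-I\|\le n^{-1}\|V-I\|\le\sqrt{2S/n}.$$

(b) The variance is the sum over $i,j$ of
$$\operatorname{Cov}(x_i,x_j)\operatorname{Cov}(y_i,y_j)+\operatorname{Cov}(x_i,y_j)\operatorname{Cov}(y_i,x_j)+\operatorname{cum}(x_i,y_i,x_j,y_j).$$
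Each of the first two sums is at most $\|\operatorname{Var}y\|_{\rm op}\mathbb E\|x\|^2$. The cumulant is a bounded sum of traces of products of the four matrices, so it is $\prec n^{-2}(\mathbb Ex_i^2\,\mathbb Ex_j^2)^{1/2}$. There are $k^2n$ indices, and Cauchy–Schwarz completes the bound.

(c) Write each difference as $\langle Y_\ell-Y_\ell^0,Y_\ell+Y_\ell^0\rangle$. By (a) and (b), the variance of the sum is $\prec\|w\|^2S/n^2$. For the mean, Isserlis' formula gives
$$\mathbb E\|Y_\ell\|^2=n^{-2}\sum_{|j|<n-\ell}(n-\ell-|j|)\big\{(\operatorname{tr}\Gamma_j)^2+\operatorname{tr}(\Gamma_{j+\ell}\Gamma_{j-\ell})\big\}.$$
The products in which both lags are zero make up $\mathbb E\|Y_\ell^0\|^2$. The others total $O\{(S+\sqrt{s_{2\ell}})/n\}$, with the square root absent when $\ell=0$. Apply Cauchy–Schwarz. ∎

Call a nonnegative sequence $s=(s_\ell)_{\ell\ge1}$, depending on $n$, *diffuse* if
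$$\max_\ell s_\ell\le n^{-1-\gamma},\qquad \sum_\ell s_\ell\le n^{-3/5},\qquad \|s\|=O(1/n).$$

**Lemma 3.** *Let $M\le n^{1-\gamma}$ and $\|w\|=1$. Put $W^0=n\sum_{\ell=1}^Mw_\ell\|C_\ell^0\|^2$ and $\zeta=(W^0-\mathbb EW^0)/(\sqrt2k)$. Then $\operatorname{Var}\zeta\to1$. If $\max|w_\ell|\le n^{-\gamma}$, then $\zeta\to N(0,1)$ in distribution.*

*Let $W$ be computed from $a$ with no model fitted. If $s$ is diffuse, then, without the condition on $\max|w_\ell|$, uniformly*
$$\frac{W-\mathbb EW^0}{\sqrt2k}=\zeta+\frac{n\sum w_\ell s_\ell}{\sqrt2k}+o_p(1). \tag{6}$$

*Proof.* The entries of $\sqrt nC_\ell^0$, $\ell\ge1$, are uncorrelated with variances $1-\ell/n$. Their joint fourth cumulants are $O(1/n)$, being sums of traces of products of four matrices of order $nk$ and operator norm at most $n^{-1/2}$. Hence $\operatorname{Var}W^0=2k^2+O(M/n)$.

Let dots denote derivatives in $\xi$ along a unit vector. By Parseval's identity, uniformly in that vector,
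$$\sum_\ell\|\dot C_\ell^0\|^2\le4n^{-2}\sup_\omega\Big\|\sum_t\xi_te^{it\omega}\Big\|^2\prec\frac1n,\qquad \|\ddot C_\ell^0\|\le\frac2n .$$
Since $\|C_\ell^0\|\prec n^{-1/2}$, we obtain
$$\|\nabla W^0\|\prec1,\qquad \|\nabla^2W^0\|_{\rm op}\prec\max|w_\ell|+\sqrt{M/n}.$$
For a smooth function $g$ of a standard normal vector, Chatterjee (2009, Theorem 2.2) bounds the total variation distance from the normal law with the same mean and variance by
$$2\sqrt5\,(\mathbb E\|\nabla g\|^4)^{1/4}(\mathbb E\|\nabla^2g\|_{\rm op}^4)^{1/4}/\operatorname{Var}g .$$
This proves the normal limit.

For eqn. (6), note that $C_0-I\prec n^{-1/2}$ and $n\sum|w_\ell|\|C_\ell\|^2\prec\sqrt M$. Replacing $\hat R_\ell$ by $C_\ell$ therefore changes $W$ by $\prec\sqrt{M/n}$. Now substitute $C_\ell=(1-\ell/n)\Gamma_\ell+Y_\ell$. The nonrandom term is $n\sum w_\ell s_\ell+O(M/n)$. The cross term is $\prec(n\max s_\ell)^{1/2}$ by Lemma 2(a). The remaining term differs from $W^0$ by $\prec\sqrt MS+\sqrt S$, by Lemma 2(c). Each error is at most a negative power of $n$. ∎

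**Theorem 1.** *Assume eqn. (3). There are constants $D_n$, depending only on $n$, $m$ and $k$, such that uniformly over reduced processes in $\mathcal A(0,L)$,*
$$\mathfrak D_m/n=D_n+\sigma\zeta-\log\det T+o_p(\sigma+mH). \tag{7}$$
*Here $\zeta\to N(0,1)$ is the variable of Lemma 3 for weights proportional to $m+1-\ell$.*

*Proof.* Put
$$\varepsilon=\sqrt{m/n},\qquad \tau=\sqrt{mS},\qquad \rho=\varepsilon(\varepsilon+\sigma+\tau+\tau^2).$$
We have $S\prec1$, $\sigma\prec1$ and $\varepsilon\asymp\sigma^{1/2}m^{-1/4}$. Hence $\rho\prec m^{-1/4}(\sigma+mH)$, and errors $\prec\rho$ are negligible.

Let $\hat T$ be the block Toeplitz matrix of $C_0,\ldots,C_m$. Put $\bar T=\mathbb E\hat T$, $E=\hat T-\bar T$ and $E_0=\hat T^0-I$. Since $\bar T$ is the Toeplitz matrix of a Fejér mean of $f$, we have $\|\bar T^{\pm1}\|_{\rm op}\prec1$. Also $\|E\|_{\rm op}\le\sup_\omega\|\sum_{|\ell|\le m}Y_\ell e^{i\ell\omega}\|$. Lemma 2(a) gives
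$$\|\bar T-I\|\prec\tau,\qquad \|E\|_{\rm op}+\|E_0\|_{\rm op}\prec\varepsilon,\qquad \|E-E_0\|\prec\varepsilon\tau. \tag{8}$$

Bounds involving inverses or determinants of sample matrices are taken on the event that these matrices are within $n^{-1/7}$, in operator norm, of the nonrandom matrices they approximate. By eqn. (8) and the bounds in Step 1, its probability tends to one uniformly. For a positive definite matrix $X$, write $F(X)=\operatorname{tr}\phi(X-I)$.

*Step 1: residuals.* Let $X_t$ stack $Z_{t-1},\ldots,Z_{t-p}$. The series $(a_t,X_t)$ has spectral density
$$\Psi\Psi^*+\Psi(f-I)\Psi^*,$$
where $\Psi$ and its first two derivatives are bounded, by Lemma 1. Its autocovariance at lag $\ell$ therefore has norm at most $C(1+\ell)^{-2}+b_\ell$. Here $b_\ell$ is the norm of the Fourier coefficient of the second term, so $\sum b_\ell^2=O(S)$, and $b_\ell\ge\|\Gamma_\ell\|$ for $\ell\ge1$.

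As in Lemma 2(a), the sample autocovariances of this series differ from their means by $\prec n^{-1/2}$. Since $\mathbb Ea_tX_t'=0$, it follows that $\hat\Phi_j-\Phi_j\prec n^{-1/2}$. Expanding the residuals gives
$$\|\hat\Gamma_\ell-C_\ell\|\prec n^{-1/2}\{(1+\ell)^{-2}+\theta_\ell\},\qquad \theta_\ell=b_\ell+n^{-1/2}.$$
Let $\mathcal E$ be the block Toeplitz matrix of these differences. Then $\|\mathcal E\|\prec\varepsilon$ and
$$\operatorname{tr}\{(\hat T-I)\mathcal E\}\prec mn^{-1/2}\sum_{\ell\le m}\theta_\ell\{(1+\ell)^{-2}+\theta_\ell\}\prec mn^{-1/2}\big(\sqrt S+n^{-1/2}+S+m/n\big)\prec\rho .$$

Next, $I-\hat T^{-1}=(\hat T-I)-\hat T^{-1}(\hat T-I)^2$. By eqn. (8), the last product has norm $\prec\tau+\sqrt m\,\varepsilon^2\prec\tau+\sigma$. The gradient of $F$ at $\hat T$ is $I-\hat T^{-1}$, so Taylor's theorem gives $F(\hat T+\mathcal E)-F(\hat T)\prec\rho$. Finally,
$$\mathfrak D_m/n=F(\hat T+\mathcal E)-(m+1)F(\hat\Gamma_0),$$
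and the last term is $\prec\varepsilon^2$. Thus $\mathfrak D_m/n-F(\hat T)\prec\rho$.

*Step 2: separation of signal and noise.* Put $G=\bar T^{-1}-I$ and $\Delta=\bar T^{-1/2}E\bar T^{-1/2}$. Then $\|G\|\prec\tau$ and
$$F(\hat T)=F(\bar T)-\operatorname{tr}(GE)+\operatorname{tr}\phi(\Delta).$$
We have $F(T)=-\log\det T$. Since $\|\bar T-T\|\prec\varepsilon^2\tau$, we have $F(\bar T)-F(T)\prec\varepsilon^2\tau^2$. Lemma 2(a) gives $\operatorname{tr}(GE)\prec\varepsilon\tau$. It remains to compare $\operatorname{tr}\phi(\Delta)$ with $\operatorname{tr}\phi(E_0)$.

Let $\psi(x)=\phi(x)-x^2/2$, so that $\psi'(x)=O(x^2)$ near zero. By eqn. (8), $\|\Delta\|_{\rm op}\prec\varepsilon$ and $\|\Delta-E_0\|\prec\varepsilon\tau$. Hence
$$\operatorname{tr}\psi(\Delta)-\operatorname{tr}\psi(E_0)\prec\sqrt m\,\varepsilon^2\cdot\varepsilon\tau\prec\rho .$$
For the quadratic part,
$$\operatorname{tr}\Delta^2-\operatorname{tr}E_0^2=\operatorname{tr}(E^2-E_0^2)+\operatorname{tr}(GEGE)+2\operatorname{tr}\{G(E^2-E_0^2)\}+2\operatorname{tr}(GE_0^2).$$
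The first term is $\prec\varepsilon^2(\tau+\tau^2)$ by Lemma 2(c). The next two are $\prec\varepsilon^2\tau^2$ by eqn. (8).

Summing along block diagonals writes $\operatorname{tr}(GE_0^2)$ as $x'y^0$ with $\|x\|^2\le2(m+1)\|GE_0\|^2$. Its standard deviation is thus $\prec\varepsilon^2\tau$, by Lemma 2(b). To find its mean, note that block $(i,j)$ of $\mathbb EE_0^2$ is $\sum_l\mathbb EY^0_{l-i}Y^0_{j-l}$. On the diagonal this is $k\varepsilon^2I+O(\varepsilon^4+1/n)$. Off the diagonal only $l=(i+j)/2$ can contribute, giving $O(1/n)$. Hence
$$\|\mathbb EE_0^2-k\varepsilon^2I\|\prec\varepsilon^2.$$
Because $\operatorname{tr}(\bar T-I)=0$, we have $\operatorname{tr}G=\operatorname{tr}\{\bar T^{-1}(\bar T-I)^2\}\prec\tau^2$. The mean is therefore $\prec\varepsilon^2(\tau+\tau^2)$. Altogether,
$$F(\hat T)+\log\det T-\operatorname{tr}\phi(E_0)\prec\rho .$$

*Step 3: the noise.* Up to an error $\prec m\varepsilon^5\prec\sigma\varepsilon$,
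$$\operatorname{tr}\phi(E_0)=\tfrac12\operatorname{tr}E_0^2-\tfrac13\operatorname{tr}E_0^3+\tfrac14\operatorname{tr}E_0^4 .$$
Write $\hat T^0=\Xi'\Xi/n$, where the zero-padded lag matrix $\Xi$ is linear in $\xi$ and $\|\Xi\|^2=(m+1)\|\xi\|^2$. For $j=3,4$,
$$\|\nabla\operatorname{tr}E_0^j\|\le2j(m+1)n^{-1}\|E_0\|_{\rm op}^{j-1}\|\xi\|\prec\sigma\varepsilon .$$
By the Gaussian Poincaré inequality, these two traces may be replaced by their means. Lastly, $\frac12\operatorname{tr}E_0^2$ differs by $\prec\varepsilon^2$ from $\sum_{\ell=1}^m(m+1-\ell)\|C_\ell^0\|^2$. This sum equals its mean plus $\{1+o(1)\}\sigma\zeta$. Collecting the means into $D_n$ proves eqn. (7). ∎

### 2.2 A bound for all tests

Given $s$, let $\mathcal P(s)$ be the finite set of Gaussian processes for which $\Gamma_0=I$, every entry of $\Gamma_\ell$ is $\pm\sqrt{s_\ell}/k$, and
$$\sup_\omega\|f-I\|_{\rm op}\le\eta:=n^{-0.28}.$$

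**Lemma 4.** *Let $s$ be diffuse and vanish beyond lag $n^{1-\gamma}$, with $n\|s\|/(\sqrt2k)\to\nu$. Then $\mathcal P(s)$ is nonempty for large $n$, and the following hold.*

(a) *Any test, possibly randomized, with size at most $\alpha+o(1)$ under standard white noise has average power over $\mathcal P(s)$ at most $\Pi(\nu)+o(1)$.*

(b) *If $s_1=\cdots=s_p=0$, then uniformly over $\mathcal P(s)$ we have $d_1=\cdots=d_p=0$, $H\sim\sum s_\ell$ and $J\le\{1+o(1)\}\sum\ell s_\ell$.*

*Proof.* Choose the signs independently and uniformly. By Hoeffding's inequality on a frequency grid, the restriction on $f$ holds with probability tending to one.

(a) Let $\Lambda$ be the average likelihood ratio against white noise, and let $\mathbb E_0$ denote expectation under white noise. For two members with sample covariance matrices $I+A$ and $I+\tilde A$, a Gaussian integral shows that the product of the likelihood ratios has null expectation
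$$\det(I-A\tilde A)^{-1/2}=\exp\Big\{\sum_{\ell\ge1}(n-\ell)\langle\Gamma_\ell,\tilde\Gamma_\ell\rangle+O(n\eta^4)\Big\}.$$
Here $n\eta^4\to0$. Dropping the restriction on $f$ and averaging over signs gives
$$\mathbb E_0\Lambda^2\le\{1+o(1)\}\prod_\ell\cosh^{k^2}(ns_\ell/k^2)\le e^{\nu^2}+o(1).$$
If $\nu=0$, this proves (a).

For $\nu>0$ we identify the limit of $\Lambda$ from its second moment, in the manner of Janson (1995). Let $X$ be the left side of eqn. (6) with $w=s/\|s\|$. By Lemma 3, it tends to $N(0,1)$ under white noise and to $N(\nu,1)$ under the mixture. Put $g_R(x)=\min(e^{\nu x-\nu^2/2},R)$, and let $\mathcal N$ be standard normal. Then
$$\limsup_n\mathbb E_0\{\Lambda-g_R(X)\}^2\le e^{\nu^2}-2\mathbb Eg_R(\mathcal N+\nu)+\mathbb Eg_R(\mathcal N)^2,$$
and the right side tends to zero as $R\to\infty$. Thus $\Lambda\to e^{\nu\mathcal N-\nu^2/2}$ in distribution, and $\Lambda$ is uniformly integrable. For a test $\varphi$, with $c=e^{\nu z_\alpha-\nu^2/2}$,
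$$\mathbb E_0\varphi\Lambda\le c\,\mathbb E_0\varphi+\mathbb E_0(\Lambda-c)_+\le\Pi(\nu)+o(1).$$

(b) The first claim is immediate, and $H=\int\operatorname{tr}\phi(f-I)\sim\sum s_\ell$. For $J$ we use the trace argument of Laptev and Safarov (1996). Let $T_N$ be the compression of multiplication by $f$ to $N$ consecutive lags. If $x$ is a unit eigenvector of $T_N$ with eigenvalue $t$, Taylor's theorem for the logarithm at $t$ gives
$$\log t-\langle x,(\log f)x\rangle\le\tfrac12(1-\eta)^{-2}\|(f-t)x\|^2 .$$
The vector $(f-t)x$ is the part of $fx$ outside those lags. Summing over an orthonormal eigenbasis,
$$\sum_\ell\min(\ell,N)d_\ell=\log\det T_N+NH\le(1-\eta)^{-2}\sum_\ell\min(\ell,N)s_\ell .$$
Let $N\to\infty$. ∎

**Theorem 2.** *Assume eqn. (3). Every sequence of tests $\varphi_n$ with size at most $\alpha+o(1)$ under standard Gaussian white noise satisfies*
$$\limsup_n\ \inf_{Z\in\mathcal A(h,L)}\mathbb E_Z\varphi_n\le\Pi(\mu).$$

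*Proof.* Fix a small $\delta>0$, and put $h'=(1+\delta)h$ and $m'=3(1-\delta)L/h'$. Let $s_\ell=0$ for $\ell\le p$, and otherwise
$$s_\ell=\frac{2h'}{m'}\Big(1-\frac{\ell}{m'}\Big)_+ . \tag{9}$$
This sequence is diffuse by eqn. (4), and
$$\sum s_\ell\sim h',\qquad \sum\ell s_\ell\sim(1-\delta)L,\qquad \|s\|^2\sim\frac{4h'^2}{3m'}.$$
By Lemma 4(b), $\mathcal P(s)\subset\mathcal A(h,L)$ for large $n$. Apply Lemma 4(a) with sample length $n+p$ and $\nu=\mu(1+\delta)^{3/2}(1-\delta)^{-1/2}$. Then let $\delta\to0$. ∎

### 2.3 Monte-Carlo significance test

The Monte-Carlo test simulates $N$ stationary Gaussian series from the fitted model, refits each one, and computes $\mathfrak D_m^{(1)},\ldots,\mathfrak D_m^{(N)}$. It rejects when
$$\frac{1+\#\{i:\mathfrak D_m^{(i)}\ge\mathfrak D_m\}}{N+1}\le\alpha .$$
If the fitted model is not stationary, the decision may be arbitrary.

**Theorem 3.** *Assume eqn. (3) and let $N\to\infty$. The rejection probability of this test tends to $\alpha$ uniformly over $\mathcal A(0,0)$, and*
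$$\inf_{Z\in\mathcal A(h,L)}P_Z(\text{reject})\to\Pi(\mu).$$

*Proof.* We may take the process to be reduced. By Step 1 of Theorem 1, $(\hat\Phi,\hat\Gamma_0)-(\Phi,I)=o_p(1)$ uniformly. The VAR($p$) model with parameters $(\Phi,I)$ has the same $\Sigma_0$ as $Z$, and $\Phi^{-1}$ is bounded on the disc. So, with probability tending to one uniformly, the fitted model is stationary and lies in $\mathcal A(0,0)$ with $K+1$ in place of $K$.

Put $X_n=(\mathfrak D_m/n-D_n)/\sigma$. By Theorem 1, $X_n\to N(0,1)$ uniformly over that enlarged null class. The Monte-Carlo p-value therefore differs by $o_p(1)$ from the upper normal tail probability at the observed $X_n$. This proves the claim about size.

Under the alternative, $H\ge\{1-o(1)\}h$ after reduction, and $mh\sim3L$. Eqns. (4), (5) and (7) give
$$X_n\ge\zeta+\frac{\{1-o_p(1)\}mH-L}{\sigma}-o_p(1)\ge\zeta+\mu-o_p(1).$$
The worst-case power is thus at least $\Pi(\mu)-o(1)$. Theorem 2 gives the reverse inequality. ∎

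*Remark 1.* The test depends on $(h,L)$ only through $L/h$. A given lag sequence with $n^\gamma\le m=o\{(n\log n)^{2/3}\}$ is simultaneously minimax for the classes with $L=mh/3$, for every $\mu\in(0,\infty)$.

*Remark 2.* The limit does not depend on $p$ or $K$. Estimating the autoregressive coefficients costs no worst-case power.

## 3 Power Comparisons

In this section $p=0$. We say that a test has *efficiency at most $e$* if its worst-case power over $\mathcal A(h,L)$ is at most $\Pi(e\mu)+o(1)$. Since $\mu$ is proportional to $n$, this is an efficiency on the scale of series length. The determinant test has efficiency one.

**Theorem 4.** *Assume eqn. (3), $p=0$ and $L/k\to\lambda\in[0,\infty]$. Consider a test of size at most $\alpha+o(1)$ that rejects for large $W$ in eqn. (1), with $M\le n^{1-\gamma}$. The weights are arbitrary nonrandom real numbers, not all zero, and may depend on $n$. The critical value may be nonrandom or obtained by the Monte-Carlo method.*

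(a) *For $Q_M$ and $\tilde Q_M$, the efficiency is at most $1/\sqrt3$.*

(b) *If $0<\lambda<\infty$, the efficiency is at most a number $e(\lambda)<1$ that does not depend on the weights.*

(c) *If $A=\sqrt{8\lambda}>4/\pi$, the efficiency is at most*
$$\Big\{\frac{6A^2}{(\pi A-4)^3}\Big\}^{1/2}. \tag{10}$$
*This is $O(\lambda^{-1/4})$ for large $\lambda$, and is read as zero when $\lambda=\infty$.*

*Proof.* Normalize $\|w\|=1$. By invariance, a Monte-Carlo critical value is independent of the data. We pass to subsequences whenever a limit is needed.

A polynomial $X$ of degree four in Gaussian variables satisfies $P\{|X|\le t(\mathbb EX^2)^{1/2}\}\le Ct^{1/4}$ (Carbery and Wright, 2001). Hence $\sup_xP(|\zeta-x|\le t)\le Ct^{1/4}$, and the remainder in eqn. (6) has no limiting effect on rejection probabilities. For processes with bounded spectral density and diffuse $s$, the power therefore depends, up to $o(1)$, only on $n\sum w_\ell s_\ell$.

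Compare such a process with $\mathcal P(\tilde s)$, where $\tilde s$ is $s$ truncated at lag $M$. Lemma 4(a) gives
$$\text{power}\le\Pi\Big(\frac{n\|s\|}{\sqrt2k}\Big)+o(1). \tag{11}$$
For $Q_M$ and $\tilde Q_M$ the weights are asymptotically equal. We may then take $\tilde s$ constant on $1,\ldots,M$, with the same sum as $s$ over these lags. This gives
$$\text{power}\le\Pi\Big(\frac{n\sum_{\ell\le M}s_\ell}{k\sqrt{2M}}\Big)+o(1). \tag{12}$$
Parts (a), (b) and (c) now follow from three models.

#### Model 1: two groups of lags

Suppose $M/m\to x\in[0,\infty]$. By eqn. (3), $nh/(k\sqrt{2m})\to\sqrt3\mu/2$.

If $x=\infty$, use the profile in eqn. (9). If $x<1/3$, spread a total of $(1+\delta)h$ evenly over $M<\ell\le M+\delta m$. For small $\delta$, Lemma 4(b) gives $\mathcal P(s)\subset\mathcal A(h,L)$ in both cases. The argument of $\Pi$ in eqn. (12) tends to zero.

Otherwise fix $\theta$ with $1-1/(3x)<\theta<1$. Spread $(1+\delta)\theta h$ evenly over $1\le\ell\le\delta m$, and $(1+\delta)(1-\theta)h$ evenly over $M<\ell\le M+\delta m$. Then
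$$\sum\ell s_\ell\le3L(1+\delta)\{(1-\theta)x+\delta+o(1)\},$$
so again $\mathcal P(s)\subset\mathcal A(h,L)$ for small $\delta$. Letting $\delta\to0$ and then $\theta\downarrow1-1/(3x)$, the argument in eqn. (12) approaches
$$\frac{\sqrt3\,\mu}{2\sqrt x}\Big(1-\frac1{3x}\Big).$$
Its maximum is $\mu/\sqrt3$, at $x=1$. This proves (a).

#### Model 2: biased signs

This model and the next consist of $k$ independent copies of a scalar series with unit variance. Let its autocorrelations be $r_\ell$ and its spectral density be proportional to $g$, where $\log g=\sum c_\ell e^{i\ell\omega}$. Kolmogorov's formula and the strong Szegő theorem (Simon, 2005, Theorem 6.1.1) state that
$$H/k=\log\int g-\int\log g,\qquad J/k=\sum_{\ell\ge1}\ell c_\ell^2 . \tag{13}$$
Here $s_\ell=kr_\ell^2$. If the process lies in $\mathcal A(h,L)$, has bounded spectral density and has diffuse $s$, eqn. (11) bounds the squared efficiency by the upper limit of
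$$\frac{9(L/k)\sum_{\ell\ge1}r_\ell^4}{4(h/k)^3}. \tag{14}$$

In this model write $\lambda$ for $L/k$, which changes the expansions only by $o(1)$. Let $q\asymp m$ be an integer to be chosen, and put
$$t(x)=\sqrt{6\lambda(1-x)_+},\qquad t_\ell=q^{-1}t(\ell/q).$$
Take $c_0=0$ and independent $c_\ell=c_{-\ell}=\pm t_\ell$ with mean $-\beta t_\ell$, where $\beta>0$ is small and fixed. For every choice of signs, $J/k=\lambda(1-q^{-2})$, so $J<L$.

Write $\log g=u+v$ with $u=\mathbb E\log g$. Then $\|u\|_\infty\le C\beta$, $\int u^2\le C\beta^2/q$ and $\int v^2\le C/q$. Hoeffding's inequality gives $\|v\|_\infty=o_p(1)$. Decompose
$$g=1+u+v+\chi+\varrho,\qquad \chi=e^u-1-u,\qquad \varrho=(e^u-1)v+e^u(e^v-1-v).$$
Let hats denote Fourier coefficients. We have $\int|\varrho|=O_p(1/q)$ and $\int\varrho^2=o_p(1/q)$, so $\sum\hat\varrho_\ell^4=o_p(q^{-3})$.

The integral $\int(e^u-1)v$ has mean zero and variance $O(q^{-3})$. By the law of large numbers,
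$$\int\varrho=\tfrac12\int v^2+o_p(1/q)=(1-\beta^2)\sum t_\ell^2+o_p(1/q).$$
Direct expansion gives
$$\int\chi=\beta^2\sum t_\ell^2-\beta^3\sum_{i,j\ge1}t_it_jt_{i+j}+O(\beta^4/q).$$
Define the positive constants
$$\kappa_j=\iint_{x,y>0}(1-x-y)^j\,t(x)t(y)t(x+y)\,dx\,dy,\qquad j=0,1.$$
Eqn. (13) now yields
$$qH/k=3\lambda-\beta^3\kappa_0+O(\beta^4)+o_p(1). \tag{15}$$

Next, $r_\ell=(c_\ell+\hat\chi_\ell+\hat\varrho_\ell)/\int g$. Uniformly in $\ell$, we have $\hat\chi_\ell=\frac12\widehat{u^2}_\ell+O(\beta^3/q)=O(\beta^2/q)$, and $\sum\hat\chi_\ell^2=O(\beta^4/q)$. The sum $\sum c_\ell^3\hat\chi_\ell$ has variance $O(q^{-7})$, so it may be replaced by its mean. Therefore
$$\sum r_\ell^4=\sum t_\ell^4-2\beta^3\sum_{i,j\ge1}t_it_jt_{i+j}(t_i^2+t_j^2+t_{i+j}^2)+\{O(\beta^4)+o_p(1)\}q^{-3}.$$
For $x+y<1$, $t(x)^2+t(y)^2+t(x+y)^2=6\lambda\{1+2(1-x-y)\}$. Hence
$$q^3\sum r_\ell^4=12\lambda^2-12\lambda\beta^3(\kappa_0+2\kappa_1)+O(\beta^4)+o_p(1). \tag{16}$$

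Take $q=\lfloor k(3\lambda-\beta^3\kappa_0-C\beta^4)/h\rfloor$ with $C$ large. Fix signs for which all the $o_p(1)$ terms are $o(1)$. Then $H\ge h$ by eqn. (15). The density is bounded, and $s$ is diffuse because $\max|r_\ell|$ and $\sum r_\ell^2$ are $O(1/q)$ with $q\asymp n^{2/3}$. By eqn. (16), the quantity in eqn. (14) is
$$1-2\beta^3\kappa_1/\lambda+O(\beta^4)+o(1).$$
Its upper limit is less than one for small $\beta$. This proves (b).

#### Model 3: a narrow spectral trough

Take
$$\log g(\omega)=-A_n\sqrt{(1-\omega^2/\omega_0^2)_+},\qquad |\omega|\le\pi,$$
with $\omega_0\to0$. Then $c_\ell=-A_n\mathcal J_1(\ell\omega_0)/(2\ell)$, where $\mathcal J_1$ is the Bessel function of order one. Since $\int_0^\infty\mathcal J_1(x)^2x^{-1}dx=1/2$, eqn. (13) and a Riemann sum give $J/k\sim A_n^2/8$. Also,
$$H/k\ge\log(1-\omega_0/\pi)+A_n\omega_0/4 .$$
We can therefore place the process in $\mathcal A(h,L)$ with
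$$A_n\sim\sqrt{8L/k},\qquad \omega_0\sim\frac{4\pi h}{k(\pi A_n-4)} .$$

The function $1-g$ lies between zero and the indicator of $[-\omega_0,\omega_0]$. Hence $\max|r_\ell|$ and $\sum r_\ell^2$ are $O(\omega_0)$. The convolution of $1-g$ with itself is nonnegative and at most $(2\omega_0-|\omega|)_+/2\pi$. Parseval's identity then gives
$$\sum_{\ell\ge1}r_\ell^4\le\{1+o(1)\}\frac{\omega_0^3}{3\pi^3}.$$
Thus $s$ is diffuse, and the quantity in eqn. (14) is at most $\{1+o(1)\}\,6A_n^2/(\pi A_n-4)^3$. This proves (c). ∎

Table 1 evaluates eqn. (10). When $L\to\infty$ subject to eqn. (3), every test in Theorem 4 has limiting worst-case power at most $\alpha$. The determinant test still has power $\Pi(\mu)$, which can be arbitrarily close to one.

| $L/k$ | 1 | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $\mathfrak D_m$ | 1 | 1 | 1 | 1 | 1 |
| any weights, at most | 0.65 | 0.40 | 0.28 | 0.21 | 0 |
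| $\tilde Q_M$, at most | 0.58 | 0.40 | 0.28 | 0.21 | 0 |

*Table 1: Asymptotic minimax efficiency under the conditions of Theorem 4. The bounds are rounded upward.*

## 4 Concluding Remarks

For the Gaussian alternatives in eqn. (2), under eqn. (3), no test improves on the limiting worst-case power of the Mahdi–McLeod test. Its advantage has two sources. The triangular weights are the best linear trade-off between $H$ and $J$, as eqns. (5) and (9) show. The logarithm also matters. An eigenvalue $x$ of the autocorrelation matrix contributes $x-1-\log x$ to $\mathfrak D_m/n$, but only $(x-1)^2/2$ to its quadratic approximation. A spectral trough produces eigenvalues near zero, where the first function is unbounded and the second is not.

The optimality is asymptotic and refers to this class of alternatives. We have not treated fitted moving average terms, an estimated mean, non-Gaussian series or a data-driven choice of $m$. Theorem 4 gives upper bounds on efficiency, which are not claimed to be attained. It does not cover data-dependent weights or statistics built from partial autocorrelations.
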